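# KUHN–TUCKER CRITERIA IN COMPLEX SPACE FOR OPEN HOLOMORPHIC CONSTRAINTS AND PLURISUPERHARMONIC OBJECTIVES

Claude

*Autonomous unpublished manuscript*

The subject of this paper is the existence of multipliers for

(P) *Minimize* $\operatorname{Re} f(z,\bar z)$ *subject to* $z\in X$, $g(z,\bar z)\in S$.

Here $X\subseteq\mathbf C^n$ is open, $f$ is complex-valued, $g$ has values in $\mathbf C^m$, and $S\subseteq\mathbf C^m$ is a closed convex cone.

For polyhedral $S$ with nonempty interior, Duca [6, Theorem 4] obtained the Kuhn–Tucker conditions under any one of seven complex constraint qualifications (CCQ), following Abrams and Ben-Israel [1]. All seven imply Guignard's qualification [9], as do the recent constant rank conditions for cone constraints [2]. Gould and Tolle [7] showed that Guignard's qualification cannot be weakened if every differentiable objective is admitted.

We show that the complex structure allows one to go beyond it. *Suppose that $S$ has nonempty interior, that $g$ is holomorphic, and that the fibre of $g$ through a local minimum point has dimension $n-m$ there. If $f$ is holomorphic, or more generally if $\operatorname{Re}f$ is $C^\infty$ and plurisuperharmonic, then the Kuhn–Tucker conditions hold.* The Jacobian of $g$ may have any rank, the cone need not be polyhedral, and Guignard's qualification may fail.

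There are five sections. Section 1 collects the tools from complex analysis. Section 2 proves a multiplier theorem for open holomorphic mappings. Section 3 introduces an eighth CCQ and compares it with the earlier ones. Section 4 gives the main result, Theorem 2, which contains the theorem of Duca and the statement above. That section also determines the exact first-order condition that replaces $\operatorname{int}S\ne\emptyset$. Section 5 shows that, for holomorphic $f$, the hypotheses above also make the distance penalty locally exact.

The use of Puiseux expansions to exclude fractional exponents goes back to Rellich's theorem on real roots. Burke and Overton [4] used it for one-parameter families of polynomials with a one-sided bound on the real parts of the roots, and Section 2 builds on that idea. Section 5 adapts the rescaling and splitting method by which Parusiński and Rainer [11] proved Bronshtein's theorem.

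## 1. Notation and Preliminary Results

We write $\langle z,w\rangle=w^Hz$, $\mathbf R_+=[0,\infty[$ and
$$K^*=\{v:\operatorname{Re}\langle y,v\rangle\ge0\text{ for all }y\in K\}.$$
Cones contain $0$. The tangent cone $T(\Sigma,b)$ of a set $\Sigma$ at $b\in\Sigma$ consists of the $y$ for which there are $s_\nu\downarrow0$ and $y_\nu\to y$ with $b+s_\nu y_\nu\in\Sigma$. A polyhedral cone is written
$$S=\bigcap_{k=1}^pH_{u_k},\qquad H_u=\{y:\operatorname{Re}\langle y,u\rangle\ge0\}.$$
In this case $E$ denotes the set of indices $k$ active at the feasible point $z^0$ under consideration.

We abbreviate $f(z,\bar z)$ and $g(z,\bar z)$ to $f(z)$ and $g(z)$. Differentiability is meant in the real sense, and $Dg$ is the real derivative. Adjoints and gradients refer to $\operatorname{Re}\langle\cdot,\cdot\rangle$. In the notation of [6],
$$\operatorname{grad}\operatorname{Re}f=\overline{\nabla_zf}+\nabla_{\bar z}f,\qquad (Dg)^*v=\overline{\nabla_zg}\,v+\nabla_{\bar z}g\,\bar v .$$
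For holomorphic $g$ with Jacobian matrix $g'$, we have $(Dg)^*=(g')^H$.

A real function $\psi$ is *plurisuperharmonic* if $-\psi$ is plurisubharmonic. It is *pluriharmonic* if it is locally the real part of a holomorphic function. The letter $C$ denotes constants that may change from line to line.

DEFINITION 1. *A holomorphic mapping $\pi$ from a neighbourhood of $z^0\in\mathbf C^n$ into $\mathbf C^r$, $r\le n$, is called open near $z^0$ if the fibre $\pi^{-1}(\pi(z^0))$ has complex dimension $n-r$ at $z^0$.*

The name comes from Remmert's open mapping theorem, but only the dimension will be used. For example, suppose that $\pi_i(z)$ is $z_i^{d_i}$, $d_i\geq1$, plus any polynomial of degree less than $d_i$, for $i=1,\dots,r$. Then $\pi$ is open near every point. Indeed, when $z_{r+1},\dots,z_n$ are fixed, its fibres are compact analytic sets, hence finite.

LEMMA 1. *Let $\pi$ be a holomorphic mapping into $\mathbf C^n$ with an isolated zero at $0\in\mathbf C^n$. There are arbitrarily small open neighbourhoods $U$ of $0$, each with an open ball $W$ centred at $0$, an integer $d\ge1$ and a holomorphic function $\delta\not\equiv0$ on $W$, such that:*

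a) *$\pi:U\to W$ is proper, vanishes only at $0$, and is an unramified covering with $d$ sheets over $\{\delta\neq0\}$;*

b) *the fibre over $y\in W$ consists of $d$ points $z^1(y),\dots,z^d(y)$, counted with multiplicity, and this unordered tuple is continuous in $y$;*

c) *if $\varphi$ is holomorphic on $U$, every symmetric polynomial in the values $\varphi(z^i(y))$ is holomorphic on $W$;*

d) *if $\varphi$ is continuous and plurisubharmonic on $U$, then $\max_i\varphi(z^i(y))$ is continuous and plurisubharmonic on $W$.*

Parts a)–c) are the standard local description of a finite holomorphic mapping; see [5] and [8, Chapter 5]. Part d) is immediate off $\{\delta=0\}$, and this set is removable for continuous plurisubharmonic functions [10, Chapter 2].

Multiplying $\delta$ by a coordinate, we may assume that $\delta(0)=0$. Let $\delta_0$ be the nonzero homogeneous term of lowest degree in its Taylor series at $0$, and put
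$$\Omega=\{e\in\mathbf C^n:\delta_0(e)\ne0\},\qquad q=d!. \tag{1}$$
The set $\Omega$ is open, dense and connected. We call an open ball *admissible* if its closure lies in $\Omega$. From now on, fibres of such a mapping $\pi$ are taken in $U$.

LEMMA 2. *For every admissible ball $B$ there are $\varepsilon>0$ and mappings $\gamma_1,\dots,\gamma_d$, holomorphic near $\{|t|\le\varepsilon\}\times\operatorname{cl}B$, such that*
$$\gamma_i(0,e)=0,\qquad \pi^{-1}(t^qe)=\{\gamma_1(t,e),\dots,\gamma_d(t,e)\}. \tag{2}$$
*These points are distinct for $t\ne0$. For fixed $e$, the germs $\gamma_i(\cdot,e)$ are independent of $B$, apart from their order.*

*Proof.* Take an admissible ball $B'\supset\operatorname{cl}B$. If $\delta_0$ has degree $l$, then $\delta(se)=s^l(\delta_0(e)+O(|s|))$ uniformly on $B'$. Hence, for small $\varepsilon$, the mapping $(t,e)\mapsto t^qe$ sends $\{0<|t|<2\varepsilon\}\times B'$ into $\{\delta\ne0\}$.

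It sends a generator of the fundamental group to the $q$-th power of a loop. Such a power acts trivially on the $d$ sheets, so there are $d$ holomorphic lifts, unique up to order. They tend to $0$ as $t\to0$, and Riemann's extension theorem extends them across $t=0$. ∎

LEMMA 3. *Let $\mathcal D$ be a convex cone whose complex linear span is $\mathbf C^n$.*

a) *The set $\mathcal D\cap\Omega$ is dense in $\mathcal D$.*

b) *Let $N:\Omega\to\mathbf R_+$ be continuous and vanish on $\mathcal D\cap\Omega$. If $N(e)|t|^j$ is plurisubharmonic on $\mathbf C\times\Omega$ for some $j>0$, then $N\equiv0$.*

c) *A holomorphic function on $\Omega$ that vanishes on $\mathcal D\cap\Omega$ is identically zero.*

*Proof.* After a complex linear change of coordinates, $\mathcal D\supseteq\mathbf R^n_+$. A nonzero polynomial cannot vanish on the open orthant, so $\Omega$ contains a point $e^0$ of that orthant.

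a) For $y\in\mathcal D$, the polynomial $s\mapsto\delta_0(y+se^0)$ has leading coefficient $\delta_0(e^0)\ne0$. Thus $y+se^0\in\mathcal D\cap\Omega$ for small $s>0$.

b) Substituting $t=\exp(P(e)/j)$ shows that $N\exp(\operatorname{Re}P)$ is plurisubharmonic for every holomorphic polynomial $P$. Hence $\log N+\operatorname{Re}P$ obeys the maximum principle on every closed affine disc in $\Omega$. It follows that $\log N$ is plurisubharmonic or identically $-\infty$.

Choose a polydisc in $\Omega$, centred at $e^0$, whose real points lie in $\mathcal D$. A subharmonic function on a disc that equals $-\infty$ on an interval is identically $-\infty$. Applying this to one variable at a time gives $\log N=-\infty$ on the polydisc, and therefore on the connected set $\Omega$.

c) Apply b) to the modulus of the function, with $j=1$. ∎

## 2. A Multiplier Theorem for Open Holomorphic Mappings

The symbol $o(\|\pi(z)-b\|)$ denotes a function that, for every $\varepsilon>0$, has modulus at most $\varepsilon\|\pi(z)-b\|$ on some neighbourhood of $z^0$.

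THEOREM 1. *Let $\pi$ be a holomorphic mapping into $\mathbf C^r$, open near $z^0\in\mathbf C^n$, and put $b=\pi(z^0)$, $A=\pi'(z^0)$. Let $\Sigma\subseteq\mathbf C^r$ contain $b$, and let $K\subseteq T(\Sigma,b)$ be a convex cone such that*
$$A^Hv=0\ \text{ and }\ \langle y,v\rangle\in\mathbf R_+\text{ for all }y\in K\quad\text{imply}\quad v=0. \tag{3}$$
*Let $\psi$ be a $C^\infty$ plurisuperharmonic function near $z^0$ satisfying*
$$\psi(z)\ge\psi(z^0)+o(\|\pi(z)-b\|)\quad\text{for }\pi(z)\in\Sigma. \tag{4}$$
*Then $\operatorname{grad}\psi(z^0)=A^H\lambda$ for some $\lambda\in K^*$. If $\psi$ is pluriharmonic, $\lambda$ can be chosen in $T(\Sigma,b)^*$.*

*Proof.* (i) *Reduction to a finite mapping.* We may assume that $z^0=0$, $b=0$ and $\psi(0)=0$. Since the fibre has dimension $n-r$ at $0$, some complex subspace of dimension $r$ meets it near $0$ only at $0$ [5]. Thus there is a linear mapping $\Lambda:\mathbf C^n\to\mathbf C^{n-r}$ such that $(\pi,\Lambda)$ has an isolated zero at $0$.

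Replace $\pi$, $\Sigma$, $K$ by $(\pi,\Lambda)$, $\Sigma\times\mathbf C^{n-r}$, $K\times\mathbf C^{n-r}$. Conditions (3) and (4) persist, and the vectors in the new polar cones have second component zero. We may therefore assume that $r=n$ and use the notation of Section 1.

Put $\mathcal D=K+A\mathbf C^n$. By (3),
$$\text{no nonzero complex linear form maps }\mathcal D\text{ into }\mathbf R_+. \tag{5}$$
In particular $\mathcal D$ spans $\mathbf C^n$ over $\mathbf C$, so Lemma 3 applies. For each admissible ball $B$, put $h_i=\psi\circ\gamma_i$. These functions are smooth and plurisuperharmonic, and $h_i(0,e)=0$.

(ii) *An inequality on every branch.* Let $y\in K$ and $x\in\mathbf C^n$ be such that $e=y-Ax$ lies in an admissible ball $B$. We claim that for each $i$ there are $t_\nu\downarrow0$ and $e_\nu\to e$ with
$$\liminf_{\nu\to\infty}t_\nu^{-q}h_i(t_\nu,e_\nu)\ge-D\psi(0)x. \tag{6}$$

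Choose $s_\nu\downarrow0$ and $y_\nu\to y$ with $s_\nu y_\nu\in\Sigma$, and put $t_\nu=s_\nu^{1/q}$. For $w\in B$ define
$$\Phi_\nu(w)=s_\nu^{-1}\pi\big(\gamma_i(t_\nu,w)+s_\nu x\big)=w+\int_0^1\pi'\big(\gamma_i(t_\nu,w)+\theta s_\nu x\big)x\,d\theta .$$
Then $\Phi_\nu(w)\to w+Ax$ uniformly. The continuous mappings $w\mapsto w-\Phi_\nu(w)+y_\nu$ therefore converge uniformly to the constant $e$. Brouwer's theorem, applied on a small closed ball about $e$, gives fixed points $e_\nu$ for large $\nu$, and $e_\nu\to e$.

The points $z_\nu=\gamma_i(t_\nu,e_\nu)+s_\nu x$ tend to $0$ and satisfy $\pi(z_\nu)=s_\nu y_\nu\in\Sigma$. Since $\psi$ is $C^1$,
$$\psi(z_\nu)=h_i(t_\nu,e_\nu)+s_\nu D\psi(0)x+o(s_\nu).$$
Together with (4), this proves (6).

(iii) *The order of vanishing.* We prove that on every admissible ball
$$h_i(t,e)=O(|t|^q)\quad\text{uniformly in }e,\qquad i=1,\dots,d. \tag{7}$$

Consider the Taylor expansions of the $h_i$ in $t,\bar t$ at $t=0$, for all admissible balls. If (7) fails, some term of degree less than $q$ is not identically zero. Let $j$ be the least degree of such a term, over all balls and all $i$. Then $1\le j<q$, and the terms of degree $j$ are
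$$F_i(t,e)=\lim_{s\downarrow0}s^{-j}h_i(st,e).$$
The convergence is locally uniform on $\mathbf C\times B$, so each $F_i$ is plurisuperharmonic. Since $j<q$, inequality (6) gives
$$F_i(1,e)\ge0\quad\text{for }e\in\mathcal D\cap B. \tag{8}$$

By (2), the sum $\sum_ih_i$ is unchanged when $t$ is multiplied by a $q$-th root of unity, and so is $\sum_iF_i$. As $j<q$, a monomial $t^a\bar t^{\,j-a}$ has this invariance only if $2a=j$. Hence
$$\sum_iF_i(t,e)=-N(e)|t|^j .$$
By the last assertion of Lemma 2, $N$ is a well-defined continuous function on all of $\Omega$. Superharmonicity in $t$ gives $N\ge0$, and (8) then gives $N=0$ on $\mathcal D\cap\Omega$. Lemma 3 b) yields $N\equiv0$.

The plurisuperharmonic functions $F_i$ thus have sum zero, so each is pluriharmonic. Being homogeneous of degree $j$ in $t,\bar t$, they have the form
$$F_i(t,e)=\operatorname{Re}\big(c_i(e)t^j\big).$$
Here $c_i$ is holomorphic on $B$, because $\partial F_i/\partial t$ is holomorphic. The numbers in (8) have sum zero, so
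$$\operatorname{Re}c_i(e)=0\quad\text{for }e\in\mathcal D\cap B. \tag{9}$$
Moreover, every symmetric polynomial in $c_1,\dots,c_d$ is a well-defined holomorphic function on $\Omega$.

We next bound the $c_i$ throughout $\Omega$. By Lemma 1 d), the function $M(y)=\max_i[-\psi(z^i(y))]$ is plurisubharmonic. Fix one admissible ball, with centre $e^0$ and radius $2\eta$. On this ball $h_i=O(|t|^j)$, and so
$$M(se)\le C|s|^{j/q}\quad\text{for }\|e-e^0\|\le\eta\text{ and small }s\in\mathbf C .$$
For small $y\ne0$, apply the maximum principle to $s\mapsto M(y+se^0)$ on the disc $|s|\le\|y\|/\eta$. On its boundary, $y+se^0=s(e^0+y/s)$ with $\|y/s\|=\eta$. Therefore $M(y)\le C\|y\|^{j/q}$ for all small $y$.

Passing to the limit that defines $F_i$, we obtain $-\operatorname{Re}(c_i(e)t^j)\le C|t|^j\|e\|^{j/q}$ for all $t\in\mathbf C$. The constant is the same for all admissible balls. Thus
$$|c_i(e)|\le C\|e\|^{j/q}\quad\text{for }e\in\Omega. \tag{10}$$

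Now put $\ell=-\sum_ic_i^2$. By (10) and Riemann's extension theorem, $\ell$ extends to an entire function with $|\ell(e)|\le C\|e\|^{2j/q}$. Since $0<2j/q<2$, Liouville's theorem shows that $\ell$ is a complex linear form. By (9),
$$\ell=\sum_i|c_i|^2\quad\text{on }\mathcal D\cap\Omega .$$
Lemma 3 a) gives $\ell(\mathcal D)\subseteq\mathbf R_+$, and (5) gives $\ell=0$.

Hence all the $c_i$ vanish on $\mathcal D\cap\Omega$. By Lemma 3 c), their elementary symmetric functions vanish on $\Omega$. All the $F_i$ are then zero, contrary to the choice of $j$. This proves (7).

(iv) *The multiplier.* Fix an admissible ball $B$ that meets $\mathcal D$. By (6) and (7), there is a constant $C_0$ such that $D\psi(0)x\ge-C_0$ whenever $y\in K$ and $y-Ax\in B$. Thus the convex cone
$$\{(y-Ax,\ D\psi(0)x):y\in K,\ x\in\mathbf C^n\}$$
is disjoint from the open convex set $B\times\,]-\infty,-C_0[$.

By separation, some functional $(e,\tau)\mapsto\operatorname{Re}\langle e,\lambda\rangle+\mu\tau$ is nonnegative on the cone and negative on the open set. Letting $\tau\to-\infty$ gives $\mu\ge0$, and $\mu=0$ is impossible because $B$ meets $\mathcal D$. We may take $\mu=1$, so that
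$$\operatorname{Re}\langle y-Ax,\lambda\rangle+D\psi(0)x\ge0 \tag{11}$$
for all $y\in K$ and $x\in\mathbf C^n$. Taking $x=0$ gives $\lambda\in K^*$. Taking $y=0$ gives $\operatorname{grad}\psi(0)=A^H\lambda$.

(v) *The pluriharmonic case.* Choose $U$ so small that $\psi$ is the real part of a holomorphic function on $U$. By Lemma 1 c), the fibre average
$$\Psi(y)=\frac1d\sum_i\psi(z^i(y))$$
is smooth on $W$. This time we define $\lambda=\operatorname{grad}\Psi(0)$. We have $\Psi(0)=0$, and (4) gives $\Psi(y)\ge o(\|y\|)$ on $\Sigma$. Hence $\lambda\in T(\Sigma,0)^*$.

By (7) and Taylor's formula, each $t^{-q}h_i(t,e)$ converges as $t\downarrow0$, uniformly on every admissible ball. The average of the $d$ limits is $\operatorname{Re}\langle e,\lambda\rangle$. Averaging (6) therefore gives (11) whenever $y\in K$ and $y-Ax\in\Omega$.

By Lemma 3 a), we can fix $y\in K$ for which the polynomial $x\mapsto\delta_0(y-Ax)$ is not zero. For this $y$, (11) holds for a dense set of $x$, hence for all $x$. Its linear part in $x$ must vanish, which means that $\operatorname{grad}\psi(0)=A^H\lambda$. ∎

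## 3. An Eighth Complex Constraint Qualification

In this section $z^0$ is a feasible point of (P).

DEFINITION 2. *Let $G$ be a mapping into $\mathbf C^m$, defined near $b\in\mathbf C^r$, with $G(b)\in S$, and put $\Sigma=G^{-1}(S)$. It satisfies Guignard's* CCQ *at $b$* [9] *if it is differentiable at $b$ and*
$$T(\Sigma,b)^*\subseteq\{DG(b)^*v:\ v\in S^*,\ \operatorname{Re}\langle G(b),v\rangle=0\}. \tag{12}$$

DEFINITION 3. *The function $g$ satisfies the branched* CCQ *at $z^0$ with respect to $(\pi,K)$ if $g=G\circ\pi$ near $z^0$, where:*

1°. *$\pi$ is holomorphic and open near $z^0$;*

2°. *$G$ satisfies Guignard's* CCQ *at $b=\pi(z^0)$;*

3°. *$K$ is a convex cone in $T(G^{-1}(S),b)$, and* (3) *holds with $A=\pi'(z^0)$.*

The mapping $G$ need not be holomorphic, or even continuous away from $b$.

DEFINITION 4. *A holomorphic function $g$ satisfies the ray condition at $z^0$ if, with $b=g(z^0)$ and $A=g'(z^0)$,*
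$$\left.\begin{array}{l}A^Hv=0\\ \langle b,v\rangle=0\\ \langle y,v\rangle\in\mathbf R_+\text{ for all }y\in S\end{array}\right\}\ \text{ imply }\ v=0. \tag{13}$$

Condition (13) is the weak CCQ of [6] with the real parts of the inner products replaced by the inner products themselves. The weak CCQ excludes linear forms that map $S$ into a half-plane. Condition (13) excludes only those that map it into a ray.

LEMMA 4. (i) *Let $S$ be polyhedral with nonempty interior, and let $g$ be differentiable at $z^0$. Each of the seven hypotheses of* [6, Theorem 4] *implies Guignard's* CCQ *for $g$ at $z^0$.*

(ii) *Guignard's* CCQ *for $g$ at $z^0$ implies the branched* CCQ *with respect to $(\mathrm{id},\{0\})$.*

(iii) *If $g$ is holomorphic, is open near $z^0$ and satisfies the ray condition, then it satisfies the branched* CCQ *with $G=\mathrm{id}$, $\pi=g$ and $K=T(S,g(z^0))$.*

(iv) *Every holomorphic $g$ satisfies the ray condition if $\operatorname{int}S\ne\emptyset$, or if $S$ is a real linear subspace whose complex span is $\mathbf C^m$.*

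*Proof.* (i) By [6, Lemma 5], each of the seven hypotheses implies the Kuhn–Tucker CCQ or the Arrow–Hurwicz–Uzawa CCQ. Let $Y$ be the feasible set, and put
$$L=\{x:\operatorname{Re}\langle Dg(z^0)x,u_k\rangle\ge0\text{ for }k\in E\}.$$
The Kuhn–Tucker CCQ gives $L\subseteq T(Y,z^0)$ directly.

The Arrow–Hurwicz–Uzawa CCQ supplies $x^0\in L$ for which the $k$-th inequality is strict unless $g$ is pseudo-convex at $z^0$ with respect to $H_{u_k}$. For $x\in L$ and $\theta>0$, the point $z^0+t(x+\theta x^0)$ is then feasible for small $t>0$. Letting $\theta\downarrow0$ again gives $L\subseteq T(Y,z^0)$.

In both cases $T(Y,z^0)^*\subseteq L^*$, and Farkas' lemma gives (12).

(ii) Take $G=g$. Condition (3) holds because $A$ is the identity.

(iii) Put $b=g(z^0)$. The cone $K$ is the closure of $S-\mathbf R_+b$, so
$$K^*=\{v\in S^*:\operatorname{Re}\langle b,v\rangle=0\}.$$
This is (12) for $G=\mathrm{id}$. Since $K$ contains $S$ and $-b$, condition (13) implies (3).

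(iv) A nonzero complex linear form is an open mapping onto $\mathbf C$, so it cannot map a set with interior points into $\mathbf R_+$. A form that maps a real subspace into $\mathbf R_+$ vanishes on that subspace, and hence on its complex span. ∎

## 4. A Kuhn–Tucker Theorem and the Sharpness of Its Hypotheses

THEOREM 2. *Let $S$ be a closed convex cone, let $z^0$ be a local minimum point of* (P), *and let $f$ be differentiable at $z^0$. Let $g=G\circ\pi$ satisfy the branched* CCQ *at $z^0$ with respect to $(\pi,K)$, and put $b=\pi(z^0)$. Assume that*
$$\operatorname{Re}f(z)=\psi(z)+o(\|\pi(z)-b\|), \tag{14}$$
*where $\psi$ satisfies one of the following conditions near $z^0$:*

(i) *$\psi$ is pluriharmonic;*

(ii) *$\psi$ is $C^\infty$ and plurisuperharmonic, and $K=T(G^{-1}(S),b)$.*

*Then some $v\in S^*$ satisfies*
$$\overline{\nabla_zf(z^0)}+\nabla_{\bar z}f(z^0)-\overline{\nabla_zg(z^0)}\,v-\nabla_{\bar z}g(z^0)\,\bar v=0, \tag{15}$$
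$$\operatorname{Re}\langle g(z^0),v\rangle=0. \tag{16}$$

*Proof.* Put $\Sigma=G^{-1}(S)$ and $A=\pi'(z^0)$. Local minimality and (14) give (4). Since $\pi$ is locally Lipschitz, (14) also gives $\operatorname{grad}\operatorname{Re}f(z^0)=\operatorname{grad}\psi(z^0)$.

In either case, Theorem 1 provides $\lambda\in T(\Sigma,b)^*$ with $\operatorname{grad}\psi(z^0)=A^H\lambda$. By (12), $\lambda=DG(b)^*v$ for some $v\in S^*$ satisfying (16). The chain rule gives $A^H\lambda=Dg(z^0)^*v$, and (15) follows. ∎

We call a vector $v\in S^*$ satisfying (15) and (16) a *multiplier*. For polyhedral $S$, (16) places it in $(\bigcap_{k\in E}H_{u_k})^*$.

When $\pi=\mathrm{id}$, every $f$ differentiable at $z^0$ satisfies (14) with an affine, hence pluriharmonic, $\psi$. By Lemma 4 (i) and (ii), Theorem 2 therefore contains all seven cases of [6, Theorem 4], as well as Guignard's theorem for (P). The new cases are those in which $\pi'(z^0)$ is not surjective.

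COROLLARY 1. *Let $S$ be a closed convex cone and let $z^0$ be a local minimum point of* (P). *Let $g$ be holomorphic and open near $z^0$. Let $f$ be differentiable at $z^0$, with $\operatorname{Re}f$ of class $C^\infty$ and plurisuperharmonic near $z^0$. If $\operatorname{int}S\ne\emptyset$, or more generally if the ray condition holds, then a multiplier exists.*

*Proof.* Use Lemma 4 (iii) and (iv), and Theorem 2 (ii) with $\psi=\operatorname{Re}f$. ∎

For the cones considered in [6], only the active part of $g$ has to be open.

COROLLARY 2. *Let $S$ be polyhedral with nonempty interior, let $g$ be holomorphic, and let $z^0$ and $f$ be as in Corollary* 1. *Let $r$ be the dimension of the complex span of $\{u_k:k\in E\}$. If the analytic set*
$$\{z:\langle g(z)-g(z^0),u_k\rangle=0\text{ for }k\in E\}$$
*has dimension $n-r$ at $z^0$, then a multiplier exists.*

*Proof.* If $r=0$, take $v=0$. Otherwise let $V$ be the span in question and let $P$ be the orthogonal projection onto $V$. Near $z^0$ the constraint is equivalent to
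$$Pg(z)\in S',\qquad S'=V\cap\bigcap_{k\in E}H_{u_k}.$$
The cone $S'$ contains $P(\operatorname{int}S)$, which is open in $V$, and $Pg$ is open near $z^0$ as a mapping into $V$. Corollary 1 gives a multiplier in the polar of $S'$ in $V$. This polar is generated by the $u_k$, $k\in E$, so the same vector is a multiplier for (P). ∎

EXAMPLE. Let $n=m=2$, $z^0=0$, and
$$Q=\{0\}\cup\{\zeta\ne0:|\arg\zeta|\le30^\circ\},\qquad S=Q\times Q,\qquad g(z)=(z_1,\ z_2^5-z_1^2).$$
The cone $S$ is polyhedral with nonempty interior, and $g^{-1}(0)=\{0\}$. Thus Corollary 1 applies. For a holomorphic objective with a local minimum at $0$, it says that $\partial f/\partial z_2(0)=0$ and $\overline{\partial f/\partial z_1(0)}\in Q^*$.

On the other hand, feasible points satisfy
$$|z_2|^5\ge\operatorname{Re}z_2^5\ge\operatorname{Re}z_1^2\ge\tfrac12|z_1|^2 .$$
Hence $0$ is a local minimum point for $f_\varepsilon=-z_1+\varepsilon z_2\bar z_2$, for every $\varepsilon>0$. This objective has no multiplier, since (15) would require $v_1=-1\notin Q^*$.

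Consequently no qualification that is valid for all differentiable objectives holds at this point. In particular, Guignard's CCQ and the seven hypotheses of [6] all fail. The example also shows that plurisuperharmonicity cannot be omitted from Corollary 1, even for quadratic objectives.

We now show that, for open holomorphic constraints, (13) is the weakest possible hypothesis on $S$, $g(z^0)$ and $g'(z^0)$.

THEOREM 3. *Let $n\ge m$, let $S\subseteq\mathbf C^m$ be a closed convex cone, let $b\in S$, and let $A\in\mathbf C^{m\times n}$. The following are equivalent:*

a) *Condition* (13) *holds.*

b) *A multiplier exists at $0$ whenever $f$ and $g$ are holomorphic, $g$ is open near $0$, $g(0)=b$, $g'(0)=A$, and $0$ is a local minimum point of* (P).

*Proof.* Corollary 1 shows that a) implies b).

Suppose that some $v\ne0$ satisfies the three relations on the left of (13). The form $\ell=\langle\cdot,v\rangle$ vanishes on $A\mathbf C^n$, so $\rho=\operatorname{rank}A<m$. Choose a basis $a_1,\dots,a_m$ of $\mathbf C^m$ such that the first $\rho$ vectors span $A\mathbf C^n$, the first $m-1$ span $\ker\ell$, and $\ell(a_m)=1$. Choose linear coordinates $\zeta_1,\dots,\zeta_n$ on $\mathbf C^n$ with $Az=\sum_{i\le\rho}\zeta_ia_i$. Define
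$$g(z)=b+Az+\sum_{i=\rho+1}^m\zeta_i^2a_i,\qquad f(z)=\sqrt{-1}\,\zeta_m .$$

The fibre $g^{-1}(b)$ is $\{\zeta_1=\dots=\zeta_m=0\}$, so $g$ is open near $0$. At a feasible point, $\zeta_m^2=\ell(g(z))\in\mathbf R_+$, and hence $\operatorname{Re}f(z)=0$. Thus $0$ is a minimum point. Equation (15) would force the real linear function $\operatorname{Re}f$ to vanish on $\ker A$. This is impossible, because $\zeta_m$ takes all complex values there. ∎

The next result shows that the dimension hypothesis cannot be weakened to another hypothesis on the fibre alone, if multipliers are to exist at all its points near $z^0$ and for all cones with nonempty interior.

THEOREM 4. *Let $X$ be connected, let $g\not\equiv0$ be holomorphic on $X$, and suppose that $V=g^{-1}(0)$ has dimension greater than $n-m$ at $z^0\in V$. Put $\tilde g=(g_1^2,\dots,g_m^2)$, which has the same zero set.*

*Every neighbourhood of $z^0$ contains a point $z^1\in V$ with the following property. For some polyhedral cone $S$ with nonempty interior and some $f$ holomorphic near $z^1$, the point $z^1$ locally minimizes $\operatorname{Re}f$ subject to $\tilde g(z)\in S$, and no multiplier exists there.*

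*Proof.* In the given neighbourhood, choose a manifold $V'$ of regular points of $V$ with $\dim V'\ge n-m+1$. Let $Z\subseteq X\times\mathbf P^{m-1}$ be the closure of the graph of $z\mapsto[\tilde g(z)]$, $z\notin V$.

The set $Z$ is irreducible and analytic of dimension $n$. Its part over $V$ is a proper analytic subset, and so has dimension at most $n-1$. Since $V'\times\mathbf P^{m-1}$ has dimension at least $n$, it contains a point $(z^1,[e])\notin Z$.

Let $S$ be a sufficiently narrow polyhedral cone with $e$ in its interior. As $Z$ is closed, the feasible set coincides with $V$ near $z^1$. There $V$ is a complex submanifold of positive codimension, so some holomorphic $f$ vanishes on it and has $f'(z^1)\ne0$. Since $\tilde g'(z^1)=0$, no multiplier exists. ∎

## 5. An Exact Penalty Theorem in Complex Space

Exactness of the distance penalty is equivalent to calmness of the problem, and it is commonly derived from an error bound for the constraints; see [3]. In the Example there is no such bound, since it would imply Guignard's CCQ. For holomorphic objectives and cones with nonempty interior, we show that openness is enough.

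LEMMA 5. *Let $B_0$ be a closed ball of radius $\eta>0$ contained in the closed unit ball of $\mathbf C^n$, and put $\Gamma=\{se:0\le s<1,\ e\in B_0\}$. Let $\tau_1(y),\dots,\tau_d(y)$ be the roots of a monic polynomial of degree $d$ whose coefficients are holomorphic for $\|y\|<1$. Suppose that $|\tau_i|\le1$ everywhere and $\operatorname{Re}\tau_i\ge0$ on $\Gamma$, for all $i$. Then*
$$\operatorname{Re}\tau_i(y)\ge-C\|y\|\quad\text{for }\|y\|<1, \tag{17}$$
*where $C$ depends only on $n$, $d$ and $B_0$.*

*Proof.* We use induction on $d$. All constants depend only on $n$, $d$ and $B_0$. Subtract a purely imaginary constant from the roots so that their mean at $0$ is real. This mean is nonnegative, and now $|\tau_i|\le2$. Put $a=\max_i|\tau_i(0)|$.

(i) We first prove that
$$|\tau_i(y)|\le C\rho\quad\text{whenever }\rho>0,\ \rho\ge a,\ \|y\|\le\rho. \tag{18}$$
We may assume that $\rho\le1/2$. The power sums $P_l=\sum_i\tau_i^l$ are holomorphic and bounded by $d2^l$. Let $\hat P_l$ be the Taylor polynomial of $P_l$ at $0$ of degree $l-1$. Cauchy's estimates give $|P_l-\hat P_l|\le C\rho^l$ for $\|y\|\le\rho$ and $l\le\max(d,2)$.

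On $\rho B_0\subseteq\Gamma$ we have $0\le\operatorname{Re}\tau_i\le\operatorname{Re}P_1\le C\rho$. Put $\beta=\rho\|P_2'(0)\|$. Since $|P_2(0)|\le d\rho^2$, on the same ball we have
$$\sum_i|\tau_i|^2=2\sum_i(\operatorname{Re}\tau_i)^2-\operatorname{Re}P_2\le C\rho^2+\beta, \tag{19}$$
and therefore
$$|\operatorname{Im}P_2|\le2\sum_i|\operatorname{Re}\tau_i|\,|\operatorname{Im}\tau_i|\le C\rho(\rho^2+\beta)^{1/2}.$$

The complex linear form $P_2'(0)$ maps $\rho B_0$ onto a disc of radius $\eta\beta$. Hence $|\operatorname{Im}P_2|\ge\eta\beta-C\rho^2$ at some point of $\rho B_0$. Comparing the two estimates gives $\beta\le C\rho^2$.

By (19), $|\tau_i|\le C\rho$ on $\rho B_0$, and so $|\hat P_l|\le C\rho^l$ there. On polynomials of degree less than $d$, the supremum norms over $B_0$ and over the unit ball are equivalent. Thus $|\hat P_l|$, and hence $|P_l|$, is at most $C\rho^l$ for $\|y\|\le\rho$ and $l\le d$. By Newton's identities, the $l$-th elementary symmetric function of the roots has the same bound. This proves (18).

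(ii) If $a=0$, then (18) already gives (17). Let $a>0$, and consider
$$\sigma_i(y)=a^{-1}\tau_i(ay/2),\qquad\|y\|<1 .$$
These are again the roots of a monic polynomial with holomorphic coefficients. They are bounded by $C$, have nonnegative real parts on $\Gamma$, and satisfy $\max_i|\sigma_i(0)|=1$.

By Cauchy's estimates and the uniform continuity of roots on bounded sets of coefficients, there is a constant $\kappa\in\,]0,1/2[$ with the following property. For each $\|y\|<\kappa$, the roots can be numbered so that
$$|\sigma_i(y)-\sigma_i(0)|<\frac1{12d}. \tag{20}$$
For $\|y\|\ge\kappa a/2$, inequality (17) follows from (18) with $\rho=\max(a,\|y\|)$. It remains to show that $\operatorname{Re}\sigma_i(y)\ge-C\|y\|$ for $\|y\|<\kappa$.

Suppose first that the set of the $\sigma_i(0)$ has diameter at most $1/4$, as is always the case for $d=1$. Their mean is real and nonnegative, hence at least $3/4$. Thus $\operatorname{Re}\sigma_i(0)\ge1/2$, and (20) gives $\operatorname{Re}\sigma_i(y)>0$.

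Otherwise the $\sigma_i(0)$ split into two nonempty groups at distance at least $1/(4d)$ from each other. By (20), the groups stay in fixed disjoint open sets for $\|y\|<\kappa$. They therefore define two monic factors of lower degree with holomorphic coefficients. The induction hypothesis, applied to the rescaled roots $\sigma_i(\kappa y)/C$ of each factor, completes the proof. ∎

THEOREM 5. *Let $S$ be a closed convex cone with nonempty interior, let $f$ and $g$ be holomorphic, and let $z^0$ be a local minimum point of* (P). *If $g$ is open near $z^0$, there is $c\ge0$ such that*
$$\operatorname{Re}f(z)+c\,\operatorname{dist}(g(z),S)\ge\operatorname{Re}f(z^0)$$
*for all $z$ in a neighbourhood of $z^0$.*

*Proof.* Assume that $z^0=0$ and $f(0)=0$. As in step (i) of the proof of Theorem 1, choose a linear mapping $\Lambda$ such that $\pi=(g-g(0),\Lambda)$ has an isolated zero at $0$. The set
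$$\Sigma=(S-g(0))\times\mathbf C^{n-m}$$
is closed and convex, contains $0$, and has nonempty interior. Take $U$ and $W$ in Lemma 1 so small that $|f|\le1$ on $U$ and $\operatorname{Re}f\ge0$ on $U\cap\pi^{-1}(\Sigma)$. Let $2R$ be the radius of $W$.

Choose a closed ball in $\Sigma\cap\{\|y\|\le R\}$, with centre $w$ and radius $2\theta>0$. Let $B_0$ be the closed ball with centre $w/R$ and radius $\theta/R$, and define $\Gamma$ as in Lemma 5. If $y'\in\Sigma$ and $\|y'\|\le\theta$, then $y'+RB_0\subseteq\Sigma$, and convexity gives $y'+R\Gamma\subseteq\Sigma$. By Lemma 1 c), Lemma 5 therefore applies to
$$\tau_i(y)=f\big(z^i(y'+Ry)\big),\qquad\|y\|<1,$$
with a constant independent of $y'$.

For $z$ near $0$, let $y'$ be the point of $\Sigma$ nearest to $\pi(z)$, and put $y=(\pi(z)-y')/R$. Then $\|y'\|\le\theta$, $\|y\|<1$, and $f(z)$ is one of the $\tau_i(y)$. Hence
$$\operatorname{Re}f(z)\ge-\frac CR\operatorname{dist}(\pi(z),\Sigma)=-\frac CR\operatorname{dist}(g(z),S).\qquad∎$$
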